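# Variable Selection under Gaussian Collinearity: Time Exponents for Interaction and Multiple Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to find a fixed number $s$ of relevant predictors among $p$. The relevant predictors are sub-Gaussian with a positive density. The others are linear functions of them plus Gaussian errors with arbitrary covariance. In place of the usual eigenvalue conditions, we assume only that each index of the model has a robustly unique sparsest representation.

For polynomial regression of any degree, without heredity, we give a procedure that selects exactly from $O(\log p)$ observations in time $O(p^{\lceil \ell/2\rceil+\epsilon})$. Here $\ell\le s-d+1$ is a combinatorial width and $d$ is the number of indices. Under the $k$-SUM hypothesis, the worst-case exponent $\lceil (s-d+1)/2\rceil$ is optimal for every $s$ and $d$. Under the same hypothesis, a computable polynomial model with normal predictors and a nondegenerate nonlinear part has optimal exponent exactly $\max(1,\lceil m/2\rceil)$, where $m$ counts the predictors that have only main effects. We also treat logistic models, arbitrary links with normal predictors and, under separate conditions, quadratic logistic regression with growing $s$.

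## 1 Introduction

Interactions are usually regarded as the expensive part of variable selection. There are about $p^r$ candidate terms of order $r$, and fast procedures avoid listing them by relying on lower-order effects. The SODA procedure of Li and Liu (2016) adds one predictor at a time, together with its interactions, and so fits only $O(p)$ models per step. For a continuous response it is applied after slicing.

The consistency of SODA for logistic models rests on a stepwise detectable condition and on eigenvalue bounds for the covariance matrix of all terms. Li and Liu regard the first assumption as the main limitation. The second is also restrictive. In their Example 1.1, each irrelevant predictor is a noisy linear combination of relevant ones. The true model stays identifiable as $p$ grows, but the smallest eigenvalue tends to zero and the largest diverges. We ask when selection at a cost nearly linear in $p$ is possible for designs of this kind.

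To see the form of the answer, take normal predictors and errors and compare

$$Y=X_1+\cdots+X_{10}+\varepsilon \qquad\text{with}\qquad Y=X_1X_2\cdots X_{10}+\varepsilon .$$

Counting terms suggests that the first model is easy and the second is out of reach. Over identifiable normal designs the order is reversed. The second model can be selected in time $p^{1+\epsilon}$. The first can be selected in time $p^{5+\epsilon}$, and the exponent 5 is optimal under the $k$-SUM hypothesis. The reason is that the data cheaply reveal the *indices* of a model, the linear combinations through which $Y$ depends on the predictors. The costly step is to work out which predictors make up each index, and a model with more indices has sparser ones.

Existing guarantees for interaction selection typically assume eigenvalue or irrepresentable conditions (Jiang and Liu 2014; Hao, Feng and Zhang 2018; Cai and Zhang 2021). For linear regression, Zhang, Wainwright and Jordan (2014) gave complexity-theoretic evidence that efficient sparse estimators need such conditions, and Kelner et al. (2024) relaxed them for structured covariances. Andoni et al. (2019) recovered a single monomial of highly correlated normal variables. Chen and Meka (2020) learned polynomials of a few indices with a sample size at least linear in $p$. For general sparse polynomials under identifiability alone, we know of no earlier bound with a better exponent than the $p^s$ of exhaustive search.

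Several of our ingredients are borrowed:

- The benefit of rank is the principle behind MUSIC for joint sparse recovery (Davies and Eldar 2012; Lee, Bresler and Junge 2012). There the rank comes from several observed responses.
- For linear sparse approximation, Har-Peled, Indyk and Mahabadi (2018) gave a reduction from $k$-SUM, and Price, Silwal and Zhou (2022) combined meet-in-the-middle search with near neighbors. We follow both, and we guess carries as in Abboud, Lewi and Williams (2014).
- Our forward score is a smoothed relative of that of Azadkia and Chatterjee (2021).
- Detecting a polynomial through its extreme values is an idea of Chen and Meka (2020).
- Our width is modeled on the leap of Abbe, Boix-Adserà and Misiakiewicz (2023), with supports of indices replacing supports of monomials.

Section 2 describes the procedure, Section 3 states the upper and lower bounds, and Section 4 gives examples. Section 5 discusses what remains open. All proofs are in the Supplemental Materials.

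## 2 Variable Selection through the Index Space

### 2.1 Indices, width and redundancy

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Each $X_j$ has mean 0 and variance 1, and $Y\perp X\mid X_{\mathcal P}$ for an unknown set $\mathcal P$ of size $s$. The *model* is the law $Q$ of $(X_{\mathcal P},Y)$. The *design* consists of the position of $\mathcal P$ and the conditional law of the other predictors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_n$ for its sample version.

Let $V\subset\mathbb R^{\mathcal P}$ be the central subspace: the smallest subspace such that $Y$ depends on $X_{\mathcal P}$ only through its projection on $V$. It exists when $X_{\mathcal P}$ has a positive density (Cook 1998). Put $d=\dim V$, and call the elements of $V$ indices. We assume that each $j\in\mathcal P$ lies in the support of some index. If $Y=f(X_{\mathcal P})+\varepsilon$ with $f$ smooth and $\varepsilon$ independent of $X_{\mathcal P}$, then $V$ is the span of the gradients of $f$.

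**Definition 1. (Width)** The width $\ell$ is the least integer for which there are indices $v_1,v_2,\dots$ whose supports cover $\mathcal P$, each having at most $\ell$ nonzero entries outside the supports of its predecessors.

A basis in reduced echelon form shows that $\ell\le s-d+1$. The width is 1 exactly when $d=s$.

Let the columns of the $s\times d$ matrix $B$ be a basis of $V$. Its rows $B_j$ are the loadings of the relevant predictors.

**Definition 2. (Redundancy)** The redundancy $k$ is the largest integer with the following property. For some $t\ge1$ there are $k$ disjoint groups of $2t-1$ relevant predictors, all with loadings in one $t$-dimensional subspace, such that any $t$ loadings from the same group are linearly independent.

The main case is $t=1$, where $k$ predictors act only through one linear combination.

### 2.2 SIDE: a stepwise index decoding procedure

Let $y_1,y_2,\dots$ enumerate the dyadic rationals, which serve as slice boundaries. For a random vector $W$, define

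$$J(W)=\sum_{h\ge1}2^{-h}\,E\big[\Pr(Y<y_h\mid W)^2\big]\in[0,1].$$

Then $J(W,W')\ge J(W)$, with equality exactly when $Y\perp W'\mid W$. Throughout, $Z$ and $Z'$ are standard normal vectors independent of each other and of the data. For a list $M$ of predictors, with repetitions allowed, put $J_\sigma(M)=J(X_M+\sigma Z)$. Let $\hat J_\sigma(M)$ be the same quantity under the empirical law of $(X,Y)$.

Stepwise Index DEcoding (SIDE) takes as input $s$, $\ell$, a look-ahead $q$ and tuning constants $t_0,\delta,R,\sigma$. It uses neither the link function nor the population covariance.

1. **Forward variable addition.** Start with an empty list $M$. Repeat $t_0$ times: append the $q$-tuple of predictors that maximizes $\hat J_1$ of the extended list.

2. **Index decoding.** Fix a grid in $[-1,1]$ of mesh at most $\delta/(4(qt_0+s))$. Start with $\mathcal C=\emptyset$ and repeat the following $s$ times.

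   (a) For each $C\subset\mathcal C$, each $1\le m\le\ell$ with $|C|+m\le s$, and all vectors $c,b,b'$ with entries in the grid, run one search for predictors $j_1,\dots,j_m$ satisfying
   $$\Big\|c^TX_M-b^TX_C-\sum_{u=1}^m b'_uX_{j_u}\Big\|_n\le R\delta. \tag{1}$$

   (b) Add the predictors found to $\mathcal C$.

3. **Elimination.** Return the subset of $\mathcal C$ of size $s$ with the largest $\hat J_\sigma$.

Stage 1 need not select any relevant predictor. Its purpose is to produce a list whose span nearly contains every index.

### 2.3 Implementation issues

We use the following result on locality-sensitive hashing (Indyk and Motwani 1998; Datar et al. 2004).

**Hashing.** For every $\epsilon>0$ there are a constant $R$ and a randomized algorithm with the following properties. Given $\delta$ and two sets of at most $N$ points in $\mathbb R^n$, it runs in time $N^{1+\epsilon}\mathrm{poly}(n)$ and returns either nothing or a pair, one point from each set, at distance at most $R\delta$. If some such pair is within $\delta$, it returns a pair with probability at least $1-N^{-2}$.

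To search for (1), split the $m$ unknown predictors into two halves, list the possible partial sums, and apply this result with $N=p^{\lceil\ell/2\rceil}$.

Time is measured on a word RAM, with observations rounded down to $O(\log p)$ binary digits. This rounding changes our statistics by $o(1)$, and we suppress it. A model is *computable* if $B$ and $\mathrm{Cov}(X_{\mathcal P})$ can be computed to $b$ digits in time $\mathrm{poly}(b)$, and the rounded response can be simulated from $B^TX_{\mathcal P}$ in that time with total variation error $2^{-b}$. Polynomial regressions with rational parameters and normal errors are computable. Only the lower bounds use this notion.

## 3 Theoretical Properties of SIDE

We work under the following conditions.

**(C1)** The model $Q$ is fixed, and $X_{\mathcal P}$ is sub-Gaussian with a positive density on $\mathbb R^s$.

**(C2)** Given $(X_{\mathcal P},Y)$, the other predictors have law $N(\Gamma X_{\mathcal P},\Omega)$. The matrices $\Gamma$ and $\Omega$ are unknown and arbitrary, and $\Omega$ may be singular.

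**(C3)** For a constant $\kappa\in(0,1]$, every nonzero index $v$, and every set $S\ne\operatorname{supp}v$ with $|S|\le|\operatorname{supp}v|$,
$$\min_b\|v^TX_{\mathcal P}-b^TX_S\|\ge\kappa\, v_{\min},\qquad v_{\min}=\min_{j\in\operatorname{supp}v}|v_j|.$$

Condition (C2) holds for every normal design. Condition (C3) holds whenever any $2s$ predictors have covariance at least $\kappa^2I$. It allows a relevant predictor to be an exact linear combination of many irrelevant ones.

The *selection exponent* $e(Q)$ is the infimum of those $b$ such that, for every $\kappa$, some randomized algorithm returns $\mathcal P$ with probability at least $2/3$ in time $O(p^b)$ on all designs satisfying (C2) and (C3). The algorithm may know $Q$ and draw as many observations as its time allows.

Under collinearity, forward search conditions on noisy linear combinations of the relevant predictors. We index these by symmetric matrices $0\preceq G\preceq I$ and write
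$$W_G=G^{1/2}X_{\mathcal P}+(I-G)^{1/2}Z .$$

**Definition 3. (Detectability)** The model is $q$-detectable if the following holds for every $G$: whenever $Y\perp X_T\mid W_G$ for all $T\subset\mathcal P$ with $|T|\le q$, we have $Y\perp X_{\mathcal P}\mid W_G$.

Taking $q=1$ and only coordinate projections $G$ gives a nonparametric analogue of the condition of Li and Liu.

**Theorem 1. (Exact selection)** *Let $Q$ satisfy (C1), be $q$-detectable and have width $\ell$. For all $\kappa,\epsilon>0$ there are tuning constants and a constant $C$ such that the following holds for all large $p$. On every design satisfying (C2) and (C3), SIDE with $n=\lceil C\log p\rceil$ returns $\mathcal P$ with probability at least $1-1/p$, in time*
$$O\big(p^{\max(q,\lceil\ell/2\rceil)+\epsilon}\big).$$

For the standard models, detectability does not have to be assumed.

**Theorem 2. (Automatic detectability)** *Assume (C1).*

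*(a) Let $Y=f(X_{\mathcal P})+\varepsilon$, where $\varepsilon$ is independent of $X_{\mathcal P}$ and has any law. If $f$ is a polynomial, or a finite sum of polynomials times real exponentials $e^{b^Tx}$, the model is 1-detectable.*

*(b) A multinomial logistic model whose discriminant functions are polynomials of degree at most $q$ is $q$-detectable. In particular, quadratic discriminant analysis is 2-detectable.*

*(c) If $X_{\mathcal P}$ is normal, the model is $d$-detectable, whatever the link.*

In other words, the order of the interactions in a polynomial regression does not enter the time exponent.

Our lower bound uses the **$k$-SUM hypothesis** (see Abboud and Lewi 2013). Given sets $A_1,\dots,A_k$, each of $N$ integers of magnitude at most $N^{2k}$, the $k$-SUM problem asks whether $a_1+\dots+a_k=0$ for some $a_i\in A_i$. The hypothesis states that for all $k\ge3$ and $\epsilon>0$, no randomized algorithm solves it in time $O(N^{\lceil k/2\rceil-\epsilon})$.

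**Theorem 3. (Lower bound for each model)** *Assume the $k$-SUM hypothesis. Every computable model with nonsingular normal $X_{\mathcal P}$ and redundancy $k$ has $e(Q)\ge\lceil k/2\rceil$.*

The hard designs are jointly normal and satisfy (C3) with $\kappa$ independent of $p$. By Theorems 1 and 2(c), $O(\log p)$ observations identify $\mathcal P$ on them, so the obstacle is purely computational.

**Corollary 1. (Exact exponents)** *Assume the $k$-SUM hypothesis, and consider computable models with nonsingular normal $X_{\mathcal P}$.*

*(a) For all $1\le d\le s$, the largest exponent among polynomial regressions with $s$ relevant predictors and $d$ indices is $\lceil(s-d+1)/2\rceil$. It equals 1 exactly when $d\ge s-1$.*

*(b) Let $f(x)=g(x_I)+\sum_{j\in\mathcal P\setminus I}\beta_jx_j$, with all $\beta_j\neq0$ and $m=|\mathcal P\setminus I|$. Suppose $g$ is a polynomial whose derivative along every nonzero direction is nonconstant. Then $Y=f(X_{\mathcal P})+\varepsilon$ has exponent $\max(1,\lceil m/2\rceil)$. If $g$ is quadratic and $m\ge3$, the binary logistic model with logit $f$ has the same exponent.*

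*(c) Every single index model has exponent $\lceil s/2\rceil$, whatever the link. If $s\ge3d-2$, the largest exponent among all models with $s$ relevant predictors and $d$ indices is $\lceil(s-d+1)/2\rceil$.*

*(d) Every model has exponent at least $\frac12\lfloor s/4^{d^2}\rfloor$.*

For quadratic $g$, the condition in (b) says that its interaction matrix is nonsingular. Part (d) shows that having very few indices makes selection hard for every link.

The constants in Theorem 1 come from compactness. Our last result gives explicit bounds for growing $s$ and does not use (C2). Let $Y$ be binary with logit $f(x)=\alpha+\beta^Tx+x^TAx$, where $\beta$ and the symmetric matrix $A$ are supported on $\mathcal P$. Put $\Sigma=\mathrm{Cov}(X)$, and assume the following for some $L\ge1$, $\ell\le s$ and $\kappa,\theta\in(0,1]$.

**(D1)** Each $X_j$ has sub-Gaussian norm at most $L$, $\|f(X)\|\le L$, and $(Eg(X)^4)^{1/4}\le L\|g(X)\|$ for every quadratic $g$.

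**(D2)** Every $g(x)=a+b^Tx+x^TMx$ with $M$ symmetric satisfies $b^T\Sigma b+\operatorname{tr}(M\Sigma M\Sigma)\le L\|g(X)\|^2$.

**(D3)** Any $2s$ predictors have covariance at least $\kappa^2I$.

**(D4)** There is a covering sequence as in Definition 1, with at most $\ell$ new entries at each step, whose members have the form $a_0\beta+Aa$ with $|a_0|+|a|_1\le1$. All the new entries have magnitude at least $\theta$.

The design requirements in (D1) and (D2) hold, with an absolute $L$, for every standardized linear image of independent normal or uniform variables. Condition (D4) holds if each column of $A$ has at most $\ell$ nonzero entries, at most $\ell$ predictors have only main effects, and all nonzero coefficients have magnitude at least $\theta$.

**Theorem 4. (Growing models)** *Under (D1)–(D4), for $\tau\in(0,1)$, an algorithm given $s,\ell,\kappa,\theta,L$ returns $\mathcal P$ with probability at least $1-\tau$ in time $p^{\ell}\,\mathrm{poly}(p,n)$, provided that $n\ge C_L\,s^4\kappa^{-12}\theta^{-4}\tau^{-2}\log p$.*

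## 4 Examples

The table lists exponents for normal predictors and additive normal errors. Values above 1 assume the $k$-SUM hypothesis and a computable model. Example numbers refer to Li and Liu (2016).

| Regression function | $d$ | $\ell$ | Exponent |
|---|---|---|---|
| $X_1X_2\cdots X_s$ | $s$ | 1 | 1 |
| $X_1+X_1X_2+X_1X_3$ (Example 2.2) | 2 | 2 | 1 |
| $X_1e^{-X_2-X_3}$ (Example 2.4) | 2 | 2 | 1 |
| Five linear terms (Example 2.1) | 1 | 5 | 3 |
| $X_1(X_2+\dots+X_s)$ | 2 | $s-1$ | $\lceil(s-1)/2\rceil$ |

The last row shows that interactions help only when they separate predictors from one another.

Some restriction like (C2) is needed. Take the hard designs for $Y=X_1+\dots+X_s+\varepsilon$, and apply the inverse of $x\mapsto x+x^3$ to every predictor. The regression function becomes $\sum_j(x_j+x_j^3)$, which has width 1. The transformation is known and invertible, so the selection problem is unchanged and still has exponent $\lceil s/2\rceil$ under the hypothesis.

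## 5 Concluding Remarks

For polynomial regression under (C1)–(C3), one-predictor forward search on a sliced response always recovers the indices approximately. The remaining cost is that of decoding them, and for the models of Corollary 1(b) it is determined by the pure main effects.

Three gaps remain. First, the bounds need not match for an individual model with $k<\ell$. For a polynomial with four loadings in general position in the plane, we know only that $1\le e(Q)\le2$. Second, the same gap remains for quadratic logistic models with $\ell\le2$. Third, the constants of SIDE may be very large, and we do not propose it as a practical replacement for SODA.

## Supplemental Materials

### A. Three lemmas

Write $\Sigma_{\mathcal P}=\mathrm{Cov}(X_{\mathcal P})\preceq sI$, and define the continuous function
$$r(G)=\max\big\{(s\,v^T(I-G)v)^{1/2}: v\in V,\ |v|_\infty\le1\big\}.$$

Let $\Pi$ be the projection on $\ker(I-G)$. The vector $W_G$ reveals $\Pi X_{\mathcal P}$ exactly and carries nondegenerate normal noise in the orthogonal directions. By (C1), the conditional law of $X_{\mathcal P}$ given $W_G=w$ is therefore, for almost every $w$, equivalent to Lebesgue measure on the *fiber* $\{x:\Pi x=\Pi w\}$.

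**Lemma 1.** *Under (C2), each list $M$ and each $\sigma>0$ determine a matrix $G$ with the following properties.*

*(i) $J_\sigma(M)=J(W_G)$, and $J(X_M+\sigma Z,X_T+Z')=J(W_G,X_T+Z')$ for all $T\subset\mathcal P$.*

*(ii) For each index $v$ with $|v|_\infty\le1$, some $c$ satisfies $\|v^TX_{\mathcal P}-c^TX_M\|^2+\sigma^2|c|^2\le r(G)^2$.*

*For $M=\mathcal P$, this matrix is $I/(1+\sigma^2)$.*

*Proof.* By (C2), an invertible linear map turns $X_M+\sigma Z$ into $O=\Theta X_{\mathcal P}+Z''$, where $Z''$ is standard normal and independent of $(X_{\mathcal P},Y)$. Put $\Lambda=\Theta^T\Theta$ and $G=\Lambda(I+\Lambda)^{-1}$.

The vector $O$ is equivalent to the statistic $\Theta^TO=\Lambda X_{\mathcal P}+N(0,\Lambda)$ together with independent noise. The same is true of $(I-G)^{-1/2}W_G=\Lambda^{1/2}X_{\mathcal P}+Z$. This proves (i).

The variable $v^T(I+\Lambda)^{-1}\Theta^TO$ has the form $c^T(X_M+\sigma Z)$. Its mean squared error for $v^TX_{\mathcal P}$ is the left side of (ii), and equals
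$$v^T(I-G)\Sigma_{\mathcal P}(I-G)v+v^TG(I-G)v\le s\,v^T(I-G)v.$$
For $M=\mathcal P$ we have $\Lambda=\sigma^{-2}I$. ∎

**Lemma 2.** *Assume (C1) and $q$-detectability. The map $G\mapsto J(W_G)$ is continuous. For each $\rho>0$ there is $\gamma(\rho)>0$ such that $r(G)\ge\rho$ implies*
$$J(X_{\mathcal P})-J(W_G)\ \ge\ g(G):=\max_{T\subset\mathcal P,\,|T|\le q}J(W_G,X_T+Z')-J(W_G)\ \ge\ \gamma(\rho).$$

*Proof.* Suppose $W$ has sub-densities $a$ on $\{Y<y_h\}$ and $a'$ on its complement. Then
$$E\big[\Pr(Y<y_h\mid W)^2\big]=\int\frac{a^2}{a+a'}. \tag{2}$$
Both partial derivatives of the integrand have magnitude at most 1. Hence (2) is 1-Lipschitz in each of $a$ and $a'$ for the $L^1$ norm.

Take densities relative to the standard normal measure $\nu$. If $X_{\mathcal P}$ has sub-density $a$, then $W_G$ has sub-density
$$(\mathcal T_Ga)(w)=E\,a\big(G^{1/2}w+(I-G)^{1/2}Z\big).$$
Each $\mathcal T_G$ is a contraction of $L^1(\nu)$. The map $G\mapsto\mathcal T_Ga$ is continuous in $L^1(\nu)$ when $a$ is bounded and continuous, and hence for all $a$ by approximation. Thus $J(W_G)$ is continuous.

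The left side of (2) is also the supremum of $E[2\cdot1\{Y<y_h\}\psi(W)-\psi(W)^2]$ over continuous $\psi$ with values in $[0,1]$. So $J(W_G,X_T+Z')$ is lower semicontinuous in $G$, and therefore so is $g$.

Suppose $g(G)=0$. Then $Y\perp X_T+Z'\mid W_G$ whenever $|T|\le q$. Dividing conditional characteristic functions by that of $Z'$ gives $Y\perp X_T\mid W_G$, and detectability gives $Y\perp X_{\mathcal P}\mid W_G$. The conditional law of $Y$ given $X_{\mathcal P}$ is then almost everywhere constant on almost every fiber. Hence $V\subset\ker(I-G)$ and $r(G)=0$.

It follows that $g$ has a positive lower bound on the compact set $\{r\ge\rho\}$. The first inequality of the lemma holds because $Y$ is independent of $(W_G,X_T+Z')$ given $X_{\mathcal P}$. ∎

**Lemma 3.** *Assume (C1) and (C2), and fix $m,\sigma,\eta$. If $n\ge C\log p$, then with probability $1-O(p^{-2})$, uniformly over designs, $|\hat J_\sigma(M)-J_\sigma(M)|\le\eta$ for all lists of length at most $m$, and all sample second moments of $X$ are within $\eta$ of their means. Each $\hat J_\sigma(M)$ can be evaluated within $\eta$ in time $\mathrm{poly}(n)$, with failure probability at most $2e^{-cn}$.*

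*Proof.* Since $\mathrm{Var}(X_j)=1$, each row of $\Gamma$ has norm at most $\lambda_{\min}(\Sigma_{\mathcal P})^{-1/2}$. The predictors are therefore uniformly sub-Gaussian, and Bernstein's inequality handles the second moments.

Let $\varphi_\sigma$ be the density of $\sigma Z$. The empirical version $\hat a$ of a Lebesgue sub-density in (2) satisfies
$$E\|\hat a-a\|_{L^1}\le n^{-1/2}\int\big(E\varphi_\sigma^2(w-X_M)\big)^{1/2}dw=O(n^{-1/2}).$$
So $\hat J_\sigma(M)$ has bias $O(n^{-1/2})$. Changing one observation changes it by at most $2/n$. McDiarmid's inequality and a union bound over $O(p^m)$ lists give the first claim.

To evaluate $\hat J_\sigma(M)$, truncate the sum over $h$ after a constant number of terms. Then average the squared empirical conditional probabilities over $n$ draws from the smoothed empirical law, and apply Hoeffding's inequality. ∎

### B. Proof of Theorem 1

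Take $v_1,v_2,\dots$ as in Definition 1. We may assume that each has a new entry, so there are at most $s$ of them. Also take an index $v_0$ with support $\mathcal P$. Scale all these vectors to have $|v_i|_\infty=1$, and let $\mu$ be the smallest magnitude of their nonzero entries.

Choose the constants in the following order:

- $R$ is the hashing constant for $\epsilon/(2s)$, and $\delta=\kappa\mu/(R+2)$.
- $\gamma=\gamma(\delta/4)$ comes from Lemma 2, and $t_0>2/\gamma$.
- $\sigma$ is small enough that $J_\sigma(\mathcal P)\ge J(X_{\mathcal P})-\gamma/4$. This is possible by Lemmas 1 and 2.

By Lemma 3 we may assume that every score used has error at most $\gamma/4$. We may also assume that $\|\cdot\|_n$ and $\|\cdot\|$ differ by at most $\delta/2$ on linear combinations whose coefficients have $\ell_1$ norm at most $qt_0+s$. These events are uniform over lists, so reusing the sample causes no difficulty.

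*Stage 1.* As long as the current list has $r(G)\ge\delta/4$, some $q$-tuple raises $J_1$ by at least $\gamma$. The chosen tuple then raises it by at least $\gamma/2$. Since $0\le J_1\le1$, this cannot happen $t_0$ times, so some initial segment of $M$ has $r(G)<\delta/4$. By Lemma 1(ii), each $v_i$ has a vector $c_i\in[-1,1]^M$ with
$$\|v_i^TX_{\mathcal P}-c_i^TX_M\|\le\delta/4 .$$

*Stage 2.* We show by induction that $\operatorname{supp}v_i\subset\mathcal C$ after round $i\ge1$. Let $C$ be the part of $\operatorname{supp}v_i$ covered by $v_1,\dots,v_{i-1}$, and let $m\le\ell$ count the remaining entries. Round $c_i$ and the nonzero entries of $v_i$ to the grid, at a total cost of at most $\delta/4$ in norm.

For these coefficients, the true predictors make the left side of (1) at most $\delta$. The corresponding search therefore returns some $j_1,\dots,j_m$, except with probability at most $p^{-2}$. The set $S=C\cup\{j_1,\dots,j_m\}$ has $|S|\le|\operatorname{supp}v_i|$, and
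$$\min_b\|v_i^TX_{\mathcal P}-b^TX_S\|\le\delta/2+(R\delta+\delta/2)<\kappa\mu .$$
By (C3), $S=\operatorname{supp}v_i$. Thus $\mathcal P\subset\mathcal C$ at the end of the stage.

*Stage 3.* Let $S\ne\mathcal P$ have size $s$. Apply (C3) to $v_0$ and use Lemma 1(ii). The matrix belonging to $(S,\sigma)$ then has $r(G)\ge\kappa\mu\ge\delta/4$. Lemma 2 gives
$$J_\sigma(S)\le J(X_{\mathcal P})-\gamma\le J_\sigma(\mathcal P)-3\gamma/4 .$$
Hence $\mathcal P$ has the largest estimated score.

*Time.* Stage 1 evaluates $O(p^q)$ scores. Each search adds at most $\ell$ predictors, so by induction on the round, both $|\mathcal C|$ and the number of searches are bounded independently of $p$. Each search takes time $p^{\lceil\ell/2\rceil+\epsilon/2}\mathrm{poly}(n)$. The total failure probability is $O(p^{-2})$. ∎

### C. Proof of Theorem 2

Fix $G$ for which the premise of Definition 3 holds. We argue under the conditional law given $W_G=w$, for almost every $w$, and write $E_w$ for its expectation.

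(a) Put $c=E_w|X_{\mathcal P}|^2$ and $f=f(X_{\mathcal P})$. Since $Y$ is independent of each $X_j^2$,
$$0=E_w\big[e^{itY}(|X_{\mathcal P}|^2-c)\big]=E[e^{it\varepsilon}]\;E_w\big[e^{itf}(|X_{\mathcal P}|^2-c)\big].$$
The first factor is nonzero near $t=0$. All moments of $f$ and $X_{\mathcal P}$ are finite, so differentiation gives
$$E_w\big[f^{2m}(|X_{\mathcal P}|^2-c)\big]=0\qquad\text{for all }m. \tag{3}$$

Let $b$ be the maximum of $|f|$ on the ball $\{|x|^2\le c+1\}$. If $f$ is unbounded on the fiber, the event $\{|f|>b+1\}$ has some probability $\pi>0$ and lies outside that ball. The left side of (3) is then at least $\pi(b+1)^{2m}-cb^{2m}$, which is positive for large $m$. So $f$ is bounded on the fiber.

On any line, $f$ is a sum of polynomials times real exponentials. Its dominant terms at $\pm\infty$ show that it is bounded only if it is constant. Thus $f$ is constant on the fiber, and $Y\perp X_{\mathcal P}\mid W_G$.

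(b) Let $\pi_h\propto e^{f_h}$ be the class probabilities given $X_{\mathcal P}$, and let $\bar\pi_h=E_w\pi_h$. Each monomial of $f_h$ involves at most $q$ predictors, so $E_w[(\pi_h-\bar\pi_h)f_h]=0$. Because $\sum_h(\pi_h-\bar\pi_h)=0$, the normalizing factor cancels and
$$E_w\sum_h(\pi_h-\bar\pi_h)(\log\pi_h-\log\bar\pi_h)=E_w\sum_h(\pi_h-\bar\pi_h)(f_h-\log\bar\pi_h)=0 .$$
Each term on the left is nonnegative. Hence $\pi_h=\bar\pi_h$ almost surely.

(c) Put $U=B^TX_{\mathcal P}$. The conditional law of $X_{\mathcal P}$ is normal, so $X_{\mathcal P}=a+\Psi U+\xi$, where $\xi$ is normal and independent of $(U,Y)$. Since $U=B^T(a+\Psi U)$, the vector $\Psi U$ determines $U$.

Choose a set $T$ of at most $d$ rows spanning the row space of $\Psi$. Divide out the characteristic function of $\xi_T$ in the relation $Y\perp X_T$. This gives $Y\perp\Psi_TU$, hence $Y\perp U$, and hence $Y\perp X_{\mathcal P}$. ∎

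### D. Proof of Theorem 3

If $\mathcal P$ is placed at random among independent noise predictors, an algorithm that inspects $o(p)$ columns misses it with probability tending to 1. So $e(Q)\ge1$, which settles $k\le2$.

Let $k\ge3$, and suppose that $e(Q)<\lceil k/2\rceil-\epsilon$ for some $\epsilon\in(0,1)$. We use this to solve $k$-SUM. Every proposed solution is checked, so only instances that have a solution need to be analyzed.

*Step 1: a unique solution.* Process $A_1,\dots,A_k$ in turn. Guess, within a factor of 2, how many elements of the current set occur in a surviving solution. Keep each element with the reciprocal of that guess as its probability. If the guess is right, exactly one such element survives with probability bounded below. With probability $\Omega((\log N)^{-k})$, a unique solution $a^*=(a_1^*,\dots,a_k^*)$ remains.

*Step 2: an embedding with a constant gap.* Let $H>8k$ be an integer and put $D=\lceil2(k+1)\log N/\log(H/8k)\rceil$. Draw $\omega_1,\dots,\omega_D$ independently and uniformly from $[0,1]$. With braces denoting fractional parts, define
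$$\phi_u(a)=\lfloor H\{a\omega_u\}\rfloor,\qquad \mathcal R=\{Hm-m':0\le m,m'<k\}.$$

For the solution, $\sum_i\{a_i^*\omega_u\}$ is an integer. Hence $\sum_i\phi_u(a_i^*)\in\mathcal R$ for every $u$.

For any other tuple, $\{\omega_u\sum_ia_i\}$ is uniform, so $\sum_i\phi_u(a_i)\in\mathcal R$ has probability at most $2k/H$. The probability that this happens for at least $D/2$ values of $u$ is at most $(8k/H)^{D/2}\le N^{-k-1}$.

Put $\phi=(\phi_1,\dots,\phi_D)/(H\sqrt D)$, so that $|\phi|\le1$, and put $z=\sum_i\phi(a_i^*)$. With probability at least $1-1/N$,
$$\Big|\sum_i\phi(a_i)-z\Big|\ge\frac1{\sqrt2H}\qquad\text{for all tuples }a\ne a^*. \tag{4}$$

There are at most $k^{2D}$ possible values of $z$. Fix $H$ large enough that this number is $O(N^{\epsilon/2})$. The Gram matrix of $\phi(a_1^*),\dots,\phi(a_k^*)$ has $\mathrm{polylog}(N)$ possible values. We try every value of both and analyze the correct pair. Delete from $A_i$ all elements with $|\phi(a)|\ne|\phi(a_i^*)|$.

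*Step 3: the design.* Take groups $\mathcal G_1,\dots,\mathcal G_k$ and a $t$-dimensional subspace $F$ as in Definition 2. Treat the loadings as column vectors, and let $\Pi_F$ be the projection on $F$. Within each group choose $c_j\in F$ and $n_j\in\mathbb R^{t-1}$ with
$$\sum_{j\in\mathcal G_i}B_jc_j^T=\Pi_F,\qquad\sum_{j\in\mathcal G_i}B_jn_j^T=0. \tag{5}$$
The $c_j$ exist because the group's loadings span $F$. For the $n_j$, take the rows of a basis matrix for the linear relations among those loadings. Any $t-1$ of the $n_j$ are independent, since otherwise some nonzero relation would involve at most $t$ loadings. When $t=1$ the $n_j$ are absent.

Let $\Xi$ be a $d\times D$ standard normal matrix, and let the $\zeta_{i,a}$ be independent standard normal vectors in $\mathbb R^{t-1}$. For $j\in\mathcal G_i$ and $a\in A_i$, put
$$U_{j,a}=c_j^T\,\Xi\,\phi(a)+n_j^T\zeta_{i,a}.$$
Write $U_j^*=U_{j,a_i^*}$ for $j\in\mathcal G_i$, and $U_j^*=0$ outside the groups. The covariance matrix $K$ of $(U_j^*)_{j\in\mathcal P}$ is bounded by a constant of the model, and it is determined by the guessed Gram matrix.

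Fix a constant $\eta>0$ small enough that $\Sigma_{\mathcal P}-\eta^2K\succeq\Sigma_{\mathcal P}/2$ for every guess. Independently draw $\xi\sim N(0,\Sigma_{\mathcal P}-\eta^2K)$. The predictors of *type* $j$ are
$$X_{j,a}=\xi_j+\eta U_{j,a}\qquad(j\in\mathcal G_i,\ a\in A_i),$$
or the single predictor $\xi_j$ if $j$ is outside the groups. Pad with independent standard normal predictors until $p=sN$.

All predictors have variance 1. The variables $\xi_j+\eta U_j^*$ have covariance exactly $\Sigma_{\mathcal P}$, and we take them as $X_{\mathcal P}$. By (5),
$$B^TX_{\mathcal P}=B^T\xi+\eta\,\Pi_F\,\Xi\,z .$$
The right side can be computed without knowing $a^*$, so we can draw $Y$ from it. The result is a normal design for the model $Q$. Each entry requested by an algorithm can be simulated in time $\mathrm{polylog}(N)$, with total variation error $o(1)$ over the whole run.

*Step 4: condition (C3).* Below, $c$ denotes positive constants that depend only on $Q$ and $H$. Let $v=B\alpha\ne0$, let $S$ be as in (C3), and let $b$ be supported on $S$. Let $\bar b_j$ be the sum of the coefficients of $b$ on predictors of type $j$.

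The $\xi$ component of the residual $v^TX_{\mathcal P}-b^TX_S$ has norm at least $c|v-\bar b|$. If $S$ misses a type in $\operatorname{supp}v$, this is at least $c\,v_{\min}$, as required.

Otherwise $S$ consists of exactly one predictor of each type in $\operatorname{supp}v$. For the types in the groups, call their labels $a_j$, and put
$$\Delta=\sum_jv_j(U_{j,a_j}-U_j^*).$$
The remaining component of the residual is independent of $\xi$ and has norm at least $\eta\|\Delta\|-O(|v-\bar b|)$. Combining the two components, the residual has norm at least $c\|\Delta\|$. There are two cases.

- *The labels are not constant within some group $\mathcal G_i$.* Then some label $a$ is used by between 1 and $t-1$ of its types. By (5), the coefficient of $\zeta_{i,a}$ in $\Delta$ is $\sum_{j\in\mathcal G_i:\,a_j=a}v_jn_j$. These $n_j$ are independent, so the coefficient has norm at least $c\,v_{\min}$.

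- *The labels are constant within each group.* Since $S\neq\operatorname{supp}v$, the support of $v$ meets some group. Hence $|\Pi_F\alpha|\ge c\,v_{\min}$, and the support meets every group. The common labels form a tuple $a\ne a^*$. By (5), the $\Xi$ component of $\Delta$ is $(\Pi_F\alpha)^T\Xi\,(\sum_i\phi(a_i)-z)$. By (4), its norm is at least $c\,v_{\min}$.

Thus (C3) holds with $\kappa$ independent of $N$.

*Step 5: running time.* For each guess, run the selection algorithm for this $\kappa$ and stop it at its time bound. On the correct guess it returns $\mathcal P$, and hence $a^*$, with probability at least $2/3-o(1)$. Repeating the whole reduction $\mathrm{polylog}(N)$ times solves $k$-SUM in time $O(N^{\lceil k/2\rceil-\epsilon/3})$. This contradicts the hypothesis. ∎

### E. Proof of Corollary 1

We begin with (b). By the assumption on $g$, differences of gradients of $f$ span $\mathbb R^I$. Hence $V=\mathbb R^I\oplus\operatorname{span}(\beta)$, which gives $\ell=\max(1,m)$ and $k\ge\max(1,m)$. Theorems 1–3 now give both claims.

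For (a), the upper bound follows from $\ell\le s-d+1$. It is attained by (b), with $g$ a sum of $d-1$ squares.

For (c), use Theorem 2(c). When $d=1$ we have $k=\ell=s$. When $s\ge3d-2$ we have $d\le\lceil(s-d+1)/2\rceil$, and the example in (a) attains the bound.

For (d), put $m_t=s\,4^{-d(d-t)}$. Take the least $t\ge1$ such that some $t$-dimensional subspace $F$ contains at least $m_t$ loadings. If $t=1$, then $k\ge m_1$.

Otherwise, build groups in $F$ one loading at a time. The next loading must avoid at most $\binom{2t-2}{t-1}\le4^{d-1}$ subspaces of dimension less than $t$. By the minimality of $t$, these contain fewer than $m_t/4$ loadings in total. We can therefore continue while at most $3m_t/4$ loadings have been used, which gives
$$k\ge\Big\lfloor\frac{3m_t}{4(2t-1)}\Big\rfloor\ge\lfloor s/4^{d^2}\rfloor .$$
Theorem 3 completes the proof. ∎

### F. Proof of Theorem 4

Write $|u|_\Sigma^2=u^T\Sigma u$, let $\hat\Sigma$ be the sample second moment matrix, and put $\eta=\kappa\theta/10$.

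By (D1)–(D3), $\kappa^2|\beta|^2+\kappa^4\|A\|_F^2\le L^3$. Also $|\alpha|\le L+\sum_{ij}|A_{ij}|$. The coefficients of $f$ therefore have $\ell_1$ norm at most $R_0=C_Ls/\kappa^2$. Let $\hat f$, with coefficients $(\hat\alpha,\hat\beta,\hat A)$, minimize the average logistic loss over this $\ell_1$ ball to accuracy $n^{-1/2}$.

*The pilot fit.* The monomials of degree at most 2 are uniformly sub-exponential. By symmetrization, contraction (Ledoux and Talagrand 1991, Theorem 4.12) and Bernstein's inequality, the expected excess risk of $\hat f$ is at most $C_LR_0\sqrt{\log p/n}$. Likewise, $E\max_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|\le C_L\sqrt{\log p/n}$.

Let $g=\hat f-f$, evaluated at a new observation. The Paley–Zygmund inequality gives $\Pr(|g|\ge\|g\|/2)\ge9/(16L^4)$, while $\Pr(|f|>2L^3)\le1/(4L^4)$. Where $|f|\le2L^3$, the pointwise excess risk is at least $c_L\min(g^2,|g|)$. So the excess risk is at least $c_L\min(\|g\|^2,\|g\|)$.

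By Markov's inequality and the bound on $n$, the following hold together with probability at least $1-\tau$:
$$\sqrt L\,\|g\|\le\eta,\qquad \big||u|_{\hat\Sigma}^2-|u|_\Sigma^2\big|\le\eta^2\quad\text{for all }|u|_1\le2R_0 .$$
For $|a_0|+|a|_1\le1$, put $v=a_0\beta+Aa$ and $\hat v=a_0\hat\beta+\hat Aa$. Both have $\ell_1$ norm at most $R_0$. Since $|a|_\Sigma\le|a|_1$, condition (D2) gives $|\hat v-v|_\Sigma\le\eta$.

*The search.* Start with $C=\emptyset$. For each $T$ disjoint from $C$ with $|T|\le\ell$, each $j\in T$ and each sign, solve the convex program that maximizes $\pm b_j$ subject to
$$|a_0|+|a|_1\le1,\qquad\operatorname{supp}b\subset C\cup T,\qquad|b|_1\le R_0,\qquad|\hat v-b|_{\hat\Sigma}\le2\eta .$$
If the value exceeds $\theta/2$, add $j$ to $C$ and begin a new pass. Stop when a pass adds nothing.

Suppose $C\subset\mathcal P$. Every feasible point has $|v-b|_\Sigma\le\eta+\sqrt5\,\eta\le4\eta$, and $v-b$ has at most $2s$ nonzero entries. By (D3), $|v-b|\le0.4\,\theta$. Since $v$ is supported on $\mathcal P$, no irrelevant predictor is ever added.

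If $C\ne\mathcal P$, take the first vector $v$ in (D4) whose support is not contained in $C$. It has between 1 and $\ell$ nonzero entries outside $C$, each of magnitude at least $\theta$. The choice $b=v$ is feasible, because $|\hat v-v|_{\hat\Sigma}\le\sqrt2\,\eta$. So a predictor is added.

The search therefore ends with $C=\mathcal P$ after at most $s+1$ passes. It suffices to solve each program to accuracy $\theta/20$, which takes time polynomial in $p$ and $n$. ∎
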